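\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title*{Tree-cotree regularization of 3D magneto-quasistatic problems with
knotted and unknotted conductors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{Edge element models of 3D magneto-quasistatic fields can be regularized
without fill-in by deleting the unknowns on a spanning tree of the non-conducting
subdomain. We ask how well conditioned the curl-curl matrix of this subdomain can
then be. We consider shape-regular, quasi-uniform tetrahedral meshes of size $h$
and one polyhedral conductor with connected boundary inside a polyhedral ball.
The answer depends on how the conductor is embedded in space. If its exterior is
a handlebody, as for an unknotted ring, then the smallest condition number over
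all trees has the exact order $h^{-2}\log(1/h)$. Otherwise, and in particular for
every knotted ring, it is at least $h^{-2}\exp(c\log^{1/3}(1/h))$, and at least
$h^{-2-\alpha}$ with some $\alpha>0$ for trees of depth $O(1/h)$. The exact order
for knotted conductors remains open.}

\section{Introduction}

Low-frequency electromagnetic devices are usually simulated with the
magneto-quasistatic (MQS) equations for the magnetic vector potential. In the
non-conducting subdomain, this potential is determined only up to a gradient, so
an edge element discretization gives a singular system. Kerler-Back and Stykel
\cite{KS19} regularize it by restricting the non-conducting unknowns to the
orthogonal complement of the kernel of the discrete curl. Their balanced
truncation algorithm then solves linear systems that contain the restricted
curl-curl matrix of the non-conducting subdomain. With an orthonormal basis of
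the complement, this matrix has condition number $O(h^{-2})$. As noted in
\cite{KS19}, however, multiplication with the basis matrix may cause fill-in.

There is no fill-in if the complement is spanned by coordinate vectors. This
choice is the tree-cotree gauge \cite{AR88,MC95}, which deletes the unknowns on a
spanning tree of the mesh. Spanning tree constructions are available for general
topologies \cite{ACGV17} and have been interpreted as discrete Poincar\'e
operators \cite{Boo24}. Experiments show that the performance of the gauge depends
strongly on the tree \cite{GT94}. Knotted paths in a tree are known to obstruct
certain back substitution algorithms \cite{DS10}, and there are bounds over all
trees for the average length of fundamental cycles in planar grids
\cite{AKPW95,KKLS26}. These results do not determine the best condition number
that a tree can achieve around a conductor.

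In this paper, we study this optimum for one conductor and quasi-uniform meshes.
Compared with $h^{-2}$, every tree loses at least a factor $\log(1/h)$
(Theorem~\ref{th:log}). For an unknotted conductor, such as a polyhedral version
of the tube in \cite{KS19}, we construct a tree that loses no more
(Theorem~\ref{th:unknot}). For a knotted conductor, the loss of the best tree
grows faster than every power of $\log(1/h)$ (Theorem~\ref{th:knot}). The
exteriors of a knotted and an unknotted ring have the same homology. Thus the
conditioning depends on more than the Betti numbers, which are the invariants
that govern solvability.

The first bound is a discrete relative of the vortex energy estimates in
\cite{Jer99,San98}. The construction uses dyadic lattice paths similar to the
digital rays of \cite{CKNT09}. For the last bound, we feed the gauge potential of
one test field into the next test field. This is a nonlinear variant of Chen's
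iterated integrals \cite{Che77}. We combine it with a relative version of the
fact that short words cannot lie deep in the derived series of a free group,
see \cite{ET15}.

\section{Model Problem}

We start from the MQS system
\[
\sigma\frac{\partial\mathbf A}{\partial t}+\nabla\times\nu\,\nabla\times\mathbf A
=\chi\,\iota\quad\mbox{in }\Omega,\qquad
\int_\Omega\chi^T\frac{\partial\mathbf A}{\partial t}\,{\rm d}\xi+R\,\iota=u
\]
with $\mathbf A\times n=0$ on $\partial\Omega$, as in \cite{KS19}. The
conductivity $\sigma$ is a positive constant in the conductor $\Omega_1$ and
vanishes in $\Omega_2=\Omega\setminus\overline\Omega_1$. The reluctivity $\nu$
lies between two positive constants.

Throughout, $\Omega$ and $\Omega_1$ are bounded Lipschitz polyhedra with
$\overline\Omega_1\subset\Omega$, the surface $\Gamma_0=\partial\Omega$ is
homeomorphic to a sphere, and $\Gamma_1=\partial\Omega_1$ is connected. The
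{\em exterior} of the conductor is the compact manifold
$\mathcal X=S^3\setminus\Omega_1$, where $S^3=\mathbb R^3\cup\{\infty\}$. By
Alexander's theorem, it is obtained from $\overline\Omega_2$ by attaching a ball
along $\Gamma_0$.

We call the conductor {\em unknotted} if $\mathcal X$ is a handlebody, that is, a
ball with $g\geq0$ solid handles, and {\em knotted} otherwise. For a solid torus
$\Omega_1$, this is the usual notion. A path in $\mathcal X$ with both ends on
$\Gamma_1$ is {\em essential} if it is not homotopic, with fixed ends, to a path
in $\Gamma_1$. We recall a standard fact from the topology of 3-manifolds, see
\cite{Bon83,Hem76}.

\begin{lemma}\label{lem:top}
If the conductor is knotted, then there exists an essential path.
\end{lemma}

\begin{proof}
Since $\Omega_1$ is connected, every polyhedral sphere in $\mathcal X$ bounds a
ball in $\mathcal X$. Compress $\Gamma_1$ along discs in $\mathcal X$ as long as
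possible, and fill the resulting spheres with balls. As $\mathcal X$ is not a
handlebody, a closed surface $F$ of some genus $g'\geq1$ remains. By the loop
theorem, $\pi_1(F)$ injects into $\pi_1(\mathcal X)$. The surface $F$ splits
$\mathcal X$ into a part $\mathcal X'\supset\Gamma_1$ and a part $\mathcal X''$
with boundary $F$. The first Betti numbers of $F$ and $\mathcal X''$ are $2g'$
and $g'$, so $\pi_1(F)\neq\pi_1(\mathcal X'')$. Hence, $\pi_1(\mathcal X')$ is a
proper subgroup of
$\pi_1(\mathcal X)=\pi_1(\mathcal X')*_{\pi_1(F)}\pi_1(\mathcal X'')$, and
$\pi_1(\Gamma_1)\to\pi_1(\mathcal X)$ is not surjective.
\end{proof}

\subsection{FEM Discretization}

Let $\mathcal T_h$ be a conforming tetrahedral mesh of $\Omega$ that resolves
$\Gamma_1$ and has maximal element diameter $h$. We assume that it belongs to a
shape-regular, quasi-uniform family and that $h$ is sufficiently small. The
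threshold for $h$, the positive constants $c,c_1,\ldots$, and the constants in
$\lesssim$, $\gtrsim$ and $\asymp$ may depend on the geometry, the material
parameters and the mesh regularity. They do not depend on $h$ or on the tree.

Let $a\in\mathbb R^{n_2}$ collect the coefficients of the lowest-order N\'ed\'elec
basis functions $\phi_e$ for the edges $e$ whose interior lies in $\Omega_2$. We
set $a_e=0$ on all other edges. As in \cite{KS19}, $C_2$ denotes the corresponding
block of the discrete curl matrix, so that $(C_2a)_f$ is the signed sum of $a$
around the face $f$. The curl-curl matrix of the non-conducting subdomain is
$K_{22}=C_2^TM_\nu C_2^{}$, where $M_\nu$ is the mass matrix of the face elements
with weight $\nu$. Scaling gives
\begin{equation}\label{eq:scale}
a^TK_{22}\,a\asymp h^{-1}|C_2a|^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm, see \cite{Hip02}.

For a function $\varphi$ on the nodes in $\overline\Omega_2$ and an edge
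$e=(x,y)$, we write $(G\varphi)_e=\varphi(y)-\varphi(x)$. If $C_2a=0$, then the
field $\sum_ea_e\phi_e$, extended by zero, is curl-free in $\mathbb R^3$ and
therefore a gradient. It follows that
\begin{equation}\label{eq:ker}
\ker(C_2)=\{G\varphi\;:\;\varphi\mbox{ is constant on }\Gamma_0
\mbox{ and on }\Gamma_1\}.
\end{equation}

We use two further elementary facts.
\begin{description}
\item[(F1)] The sum of $a$ along a closed mesh path with $O(1)$ edges is bounded
by a constant times the largest value $|(C_2a)_f|$ within distance $O(h)$. To see
this, apply Stokes' theorem to the extended field on a generic cone over the path.
\item[(F2)] Consider a fixed polygonal arc in $\overline\Omega_2$ that meets the
boundary exactly at its two ends, and does so transversally inside flat faces.
Then a thin tube around it contains $\gtrsim h^{-2}$ disjoint mesh paths joining
the two ends of the tube. Indeed, take parallel copies of the arc whose spacing
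is a large multiple of $h$, and follow each copy through the nodes of the
tetrahedra that it meets.
\end{description}

\subsection{Regularization}

Let $\mathcal G$ be the graph formed by the $n_2$ edges, in which $\Gamma_0$ and
$\Gamma_1$ are each contracted to one node. By \eqref{eq:ker}, the vectors that
vanish on an edge set $T$ form a complement of $\ker(C_2)$ if and only if $T$ is a
spanning tree of $\mathcal G$. We replace the basis matrix $\hat Y_{C_2}$ of
\cite{KS19} by the coordinate vectors of the edges outside $T$. The regularized
block $\hat Y_{C_2}^TK_{22}^{}\hat Y_{C_2}^{}$ then becomes a positive definite
principal submatrix $K_T$ of $K_{22}$. Its largest eigenvalue is of order
$h^{-1}$. Therefore, its spectral condition number satisfies
\begin{equation}\label{eq:P}
\cond(K_T)\asymp h^{-2}P(T),\qquad
P(T)=h^2\max_{a\neq0,\;a|_T=0}\frac{|a|^2}{|C_2a|^2}.
\end{equation}
We call $P=P(T)$ the {\em loss factor} of the tree.

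For a node $x$, let $\gamma_x$ be the tree path from $\Gamma_1$ to $x$. If it
passes through the contracted node $\Gamma_0$, we connect its two parts within the
ball $S^3\setminus\Omega$ and so regard it as a path in $\mathcal X$. The
{\em depth} of $T$ is the largest number of edges on such a path.

The {\em gauge potential} $\varphi_a(x)$ is the signed sum of $a$ along
$\gamma_x$. It is zero on $\Gamma_1$ and constant on $\Gamma_0$. Since
$a-G\varphi_a$ vanishes on $T$ and has the same curl as $a$, we obtain
\begin{equation}\label{eq:pot}
|G\varphi_a|\leq|a|+h^{-1}\sqrt P\,|C_2a|.
\end{equation}
Summation over coordinates shows that \eqref{eq:pot} also holds when the entries
of $a$ belong to a Hilbert space.

\section{Properties of Tree Gauges}

In this section, we derive two estimates that hold for knotted and unknotted
conductors alike. The first one expresses that the tree connects the conductor to
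the outer boundary by a wire of thickness $h$, whose inductance is at least
logarithmic.

\begin{theorem}\label{th:log}
Every spanning tree $T$ of $\mathcal G$ satisfies $P(T)\gtrsim\log(1/h)$.
\end{theorem}

\begin{proof}
Let $w\in\mathbb R^{n_2}$ be the signed indicator vector of the tree path from
$\Gamma_1$ to $\Gamma_0$. Fix $\xi_0\in\Omega_1$ and set
\[
\bar w_e=\int_{\Omega_2}\frac{\xi-\xi_0}{4\pi|\xi-\xi_0|^3}\cdot\phi_e\,{\rm d}\xi.
\]
Then $|\bar w_e|\lesssim h^2$ and $|\bar w|\lesssim h^{1/2}$. For $\varphi$ as in
\eqref{eq:ker}, Gauss's theorem gives
$\bar w^TG\varphi=\varphi|_{\Gamma_0}-\varphi|_{\Gamma_1}=w^TG\varphi$. Hence, for
every $a$,
\[
|(w-\bar w)^Ta|=|\bar w^T(a-G\varphi_a)|\lesssim\sqrt{P/h}\,|C_2a|.
\]
Consequently, $w-\bar w=C_2^T\eta$ for a vector $\eta$ with $|\eta|^2\lesssim P/h$.

Let $h\leq r\leq r_0$ with a small constant $r_0$, and translate a cubic grid of
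spacing $r$ uniformly at random. Almost surely, it is in general position with
respect to the mesh. For an oriented grid square $F\subset\Omega_2$, let $a^F_e$
be the intersection number of $e$ with $F$. The entry $(C_2a^F)_f$ lies in
$\{0,\pm1\}$ and vanishes unless $f$ meets $\partial F$. Moreover,
$|\bar w^Ta^F|\lesssim r^2$, which is at most $1/2$ if $r_0$ is small. Thus, if the
integer $w^Ta^F$ is nonzero, then
\[
\sum_{f\cap\partial F\neq\emptyset}|\eta_f|\geq|(w-\bar w)^Ta^F|\geq\tfrac12.
\]
This sum has at most $c_1r/h$ terms. So the terms with
$|\eta_f|\geq\lambda:=h/(4c_1r)$ contribute at least $1/4$.

The intersection numbers of the tree path with the grid squares form a unit flow
from the grid cube containing its first point to the cube containing its last
point. The support of this flow contains a chain of squares joining the two cubes.
Therefore, $w^Ta^F\neq0$ for $\gtrsim1/r$ squares $F\subset\Omega_2$. On the other
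hand, the expected number of squares whose boundary meets a given face is
$\lesssim h^2/r^2$. Summing over the squares and taking expectations, we find
\[
\sum_{|\eta_f|\geq\lambda}|\eta_f|\gtrsim\frac r{h^2}\asymp\frac1{h\lambda}
\qquad\mbox{for}\quad\frac h{4c_1r_0}\leq\lambda\leq\frac1{4c_1}.
\]
The integral of the left-hand side over all $\lambda>0$ equals $|\eta|^2$. This
gives $|\eta|^2\gtrsim h^{-1}\log(r_0/h)$ and proves the theorem.
\end{proof}

In particular, we may assume $P\geq1$. Next, we show that a small loss factor
excludes long tree paths, apart from a final piece of small diameter.

\begin{lemma}\label{lem:length}
Fix $\delta>0$, and let $h$ be small in terms of $\delta$. For every node $x$ with
$\dist(x,\Gamma_0)>2\delta$, the path $\gamma_x$ consists of a head with at most
$c_\delta P\,h^{-1}\log(1/h)$ edges, followed by a tail within distance $2\delta$
of $x$.
\end{lemma}

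\begin{proof}
The constants in this proof may depend on $\delta$. To obtain the tail, follow
$\gamma_x$ backwards up to the first node at distance at least $\delta$ from $x$.
If there is no such node, the head is empty. Otherwise, let $a$ be the signed
indicator vector of the $n$ edges of the head. Then $\varphi_a=n$ on the tail, and
\eqref{eq:pot} yields $|G\varphi_a|^2\lesssim h^{-2}Pn$.

The tail contains $q\asymp1/h$ nodes $x_i$ with $|x_i-x_j|\geq3h|i-j|$. Choose a
tetrahedron in $\overline\Omega_2$ at each of them, and let $\mu$ be the average of
the normalized volume measures of these tetrahedra. Then
\[
\iint|\xi-\xi'|^{-1}\,{\rm d}\mu(\xi)\,{\rm d}\mu(\xi')\lesssim\log(1/h).
\]
The piecewise linear interpolant of $\varphi_a$ vanishes on $\Gamma_1$. Hence, it
has an extension $\psi\in H^1(\mathbb R^3)$ with
$\|\nabla\psi\|_{L_2}^2\lesssim h|G\varphi_a|^2$. Testing the Newtonian potential
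of $\mu$ with $\psi$ gives
$|\int\psi\,{\rm d}\mu|^2\lesssim h\log(1/h)|G\varphi_a|^2$. We also have
$|n-\int\psi\,{\rm d}\mu|\leq q^{-1/2}|G\varphi_a|$. Altogether,
$n^2\lesssim h^{-1}\log(1/h)Pn$.
\end{proof}

\section{Unknotted Conductors}

We now show that Theorem~\ref{th:log} is sharp when $\mathcal X$ is a handlebody of
genus $g$. We first construct a tree on a cubical model of $\Omega_2$ and then
transfer it to the mesh.

\subsection{A Model Tree}

Let $N\geq4$ be a power of two. Let $\Lambda$ be the union of the segment
$\{(0,0)\}\times[0,6N]$ and the boundaries of the squares
$[6N(i-1),6Ni]\times[0,6N]\times\{0\}$, $i=1,\ldots,g$. The {\em level} of a point
is its distance from $\Lambda$ in the maximum norm. The points of level at most $N$
with $x_3\leq3N$ form a handlebody $Q_1$. Let $Q_2$ be a second copy of its top
part $[-N,N]^2\times[2N,3N]$, with the same level function. We glue $Q_2$ to $Q_1$
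along the four lateral faces and call the result $Q$.

The top part and its copy together form $S^2\times[2N,3N]$. Thus, attaching a ball
to the boundary sphere $\{x_3=3N\}$ turns $Q$ into a handlebody of genus $g$.
Homeomorphic piecewise linear (PL) 3-manifolds are PL homeomorphic \cite{Moi77},
and any two PL balls in the interior of a connected 3-manifold are related by a PL
homeomorphism of the manifold \cite{RS72}. Hence, there is a fixed PL, and so
bi-Lipschitz, homeomorphism
\begin{equation}\label{eq:model}
N^{-1}Q\to\overline\Omega_2
\end{equation}
that takes the boundary sphere $\{x_3=3N\}$ to $\Gamma_0$.

Two lattice points of $Q$ are {\em adjacent} if they lie in a common unit cube.
Set $p_0=1$ and $p_t=2s+1$ for $t=2^j+s$ with $0\leq s<2^j$. For integers
$0\leq k\leq3N$, define
\[
\mu_t(k)=\begin{cases}k+1,&p_t\leq k<2N-t,\\k,&\mbox{else},\end{cases}\qquad
\lambda_t(k)=\begin{cases}k-1,&k\geq p_{t-1},\\k,&\mbox{else}.\end{cases}
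\]
We extend both maps as odd functions, put $\mu_t(k+6N)=\mu_t(k)+6N$, and
interpolate linearly. Both maps are nondecreasing. We assign adjacent
{\em parents} to lattice points as follows.
\begin{itemize}
\item In $Q_1$, a point of level $t$ with $1\leq t<N$ has the parent
$(\mu_t(x_1),\mu_t(x_2),\mu_t(x_3))$. A point of level $0$ has the parent
$(x_1,x_2,-1)$ if $x_3=0$, and $(1,0,x_3)$ otherwise.
\item In $Q_2$, a point of level $t$ with $1\leq t\leq N$ has the parent
$(\lambda_t(x_1),\lambda_t(x_2),x_3)$. A point $(0,0,x_3)$ with $x_3>2N$ has the
parent $(0,0,x_3-1)$.
\end{itemize}
For an interval $I$ with endpoints in $6N\mathbb Z$, we have
$\dist(\mu_t(k),I)=\mu_t(\dist(k,I))$. Since $\mu_t(t)=t+1$, the first rule maps
the surface of level $t$ into the surface of level $t+1$. The second rule lowers
the level by one until the axis of $Q_2$ is reached.

The {\em model tree} consists of the parent edges of all interior lattice points
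and of the point $(0,0,3N)\in Q_2$. It is a spanning tree once the two boundary
components are contracted. All other parent edges join two boundary points. A
{\em level edge} is a unit lattice edge that lies in a surface of constant
positive level.

\begin{lemma}\label{lem:model}
Let $\alpha$ be an antisymmetric function on pairs of adjacent lattice points that
vanishes on parent edges and on pairs of boundary points. Suppose that its sum
along any closed chain of at most five such pairs through $x$ is bounded in
modulus by $b(x)$. Then
\[
\sum_{\mbox{\scriptsize\rm level edges }e}\alpha(e)^2\lesssim N^2\log N\,|b|^2.
\]
\end{lemma}

\begin{proof}
We begin with the one-dimensional maps, restricted to $[0,3N]$. For $t=2^j+s$, the
only unit interval stretched by $\mu_t$ is $[2s,2s+1]$. Its image $[2s,2s+2]$ is
fixed by the later maps with the same $j$. So lengths are at most doubled for
each $j$, and the composition
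\[
\mu_{t,r}=\mu_{r-1}\circ\cdots\circ\mu_t,\qquad1\leq t\leq r\leq N,
\]
stretches by a factor of at most $4r/t$. The only integers merged by $\mu_t$ are
$2N-t-1$ and $2N-t$, and their image is never merged again. Hence, $\mu_{t,r}$ is
at most two-to-one on $\mathbb Z$. Similarly, $\lambda_{t+1}$ merges $2s$ and
$2s+1$, and the result is not merged again for the same $j$. Taking signs into
account, the composition of the maps $\lambda$ from level $t$ down to level
$r\geq1$ is at most $(8t/r)$-to-one on the integers in $[-t,t]$, and only $\pm t$
are mapped to $\pm r$.

For an edge $e$, let $b(e)$ be the value of $b$ at one of its endpoints. Consider
an edge $e$ of level $t$ in $Q_2$, and let $e_r$ be its image at level $r\leq t$.
This image is a unit edge or a point, and in the latter case we set
$\alpha(e_r)=b(e_r)=0$. Since $|\alpha(e_r)-\alpha(e_{r-1})|\leq b(e_r)$ and
$\alpha(e_0)=0$, we have
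\[
|\alpha(e)|\leq\sum_{r=1}^tb(e_r).
\]
Call $e$ vertical if it is parallel to the $x_3$-axis, and horizontal otherwise.
Each horizontal edge of level $r$ is the image of exactly one edge of level $t$.
Each vertical edge is the image of at most $8t/r$ edges. For vertical edges, we use
$\alpha(e)^2\leq(\sum_r1/r)\sum_rr\,b(e_r)^2$. Summing over the edges of level $t$
in $Q_2$, we obtain
\begin{equation}\label{eq:Q2}
\sum_{e\ \mbox{\scriptsize horizontal}}\alpha(e)^2\lesssim N|b|^2,\qquad
\sum_{e\ \mbox{\scriptsize vertical}}\alpha(e)^2\lesssim N\log N\,|b|^2.
\end{equation}

Now let $e$ have level $t$ in $Q_1$. Its image $\mu_{t,r}(e)$ consists of at most
$4r/t$ edges of level $r$, and each edge of level $r$ lies in at most four such
images. Comparing every edge with its image at the next level gives
\[
|\alpha(e)|\leq\sum_{r=t}^{N-1}\ \sum_{e'\subset\mu_{t,r}(e)}b(e')
+\sum_{e'\subset\mu_{t,N}(e)}|\alpha(e')|.
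\]
The double sum has $O(N^2/t)$ terms. In the last sum, only edges of $Q_2$
contribute, because the other edges of level $N$ lie on the boundary. These are
either at most $4N/t$ horizontal edges or a single vertical edge, since all maps
$\mu_r$ are the identity on $[2N-1,3N]$. By the Cauchy--Schwarz inequality and
\eqref{eq:Q2}, the edges of level $t$ in $Q_1$ satisfy
\[
\sum_e\alpha(e)^2\lesssim\bigl(N^2/t+N\log N\bigr)|b|^2.
\]
Summation of this estimate and of \eqref{eq:Q2} over $t$ completes the proof.
\end{proof}

\subsection{Transfer to the Mesh}

\begin{theorem}\label{th:unknot}
If the conductor is unknotted, then $\mathcal G$ has a spanning tree $T$ of depth
$O(1/h)$ with $P(T)\lesssim\log(1/h)$.
\end{theorem}

\begin{proof}
In the unit cube, fix one polygonal arc for each pair of vertices, such that the
arcs run through the interior and meet only at their ends. Cut each arc into three
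pieces. We represent every edge of the model tree by such an arc in one of the
cubes that contain it. The {\em star} of a lattice point consists of this point and
the end pieces attached to it.

Map these sets to $\overline\Omega_2$ by \eqref{eq:model}. Any two of the stars and
middle pieces are then at distance $\gtrsim1/N$, unless they are a middle piece and
one of its two stars. The middle pieces and the stars of interior points are also
at distance $\gtrsim1/N$ from the boundary. Replace each of the sets by the nodes
of the tetrahedra in $\overline\Omega_2$ that meet it. Choose $N$ with
$c_2h\leq1/N<2c_2h$ for a large constant $c_2$. Then the node sets are connected
and have $O(1)$ elements. Separated sets remain disjoint, and sets separated from
the boundary contain no boundary node.

In the node set of an interior star, choose a spanning tree. In that of a boundary
star, choose a spanning forest with exactly one boundary node in each component.
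In the node set of a middle piece, choose a shortest path between its two stars.
The union of these edges has no cycle in $\mathcal G$, since contracting the stars
gives a subdivision of the model tree. We attach all remaining nodes by a
breadth-first search that starts from the boundary and from the nodes already
covered. The search ends after $O(1)$ steps and produces a spanning tree $T$ of
depth $O(N)$.

For every lattice point $x$, choose a node $\xi_x$ of its star, on the boundary if
$x$ is a boundary point. Call a mesh path {\em null} if it has $O(1)$ edges, all of
which lie in $T$ or on $\partial\Omega_2$. Every node is joined to some $\xi_x$ by
a null path. For adjacent lattice points $x,x'$, fix a mesh path from $\xi_x$ to
$\xi_{x'}$ with $O(1)$ edges. By construction, we can take a null path if $(x,x')$
is a parent edge or a pair of boundary points.

Let $a$ vanish on $T$, and let $\alpha(x,x')$ be the sum of $a$ along the fixed
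path. By (F1), Lemma~\ref{lem:model} applies with $|b|\lesssim|C_2a|$. Finally,
consider any mesh edge $e$. Null paths lead from its ends to nodes $\xi_x$ and
$\xi_{x'}$, where $x$ and $x'$ are at distance $O(1)$ in $Q$. These two points are
joined by $O(1)$ parent edges and level edges: parent edges adjust the level, and
nearby points of one level surface are joined by a short path within that surface.
This closes $e$ to a mesh path with $O(1)$ edges. By (F1), $|a_e|$ is therefore
bounded by a constant times the sum of $O(1)$ nearby values of $|\alpha|$ on level
edges and of $|C_2a|$. Summing the squares gives
$|a|^2\lesssim N^2\log N\,|C_2a|^2$.
\end{proof}

\section{Knotted Conductors}

For a knotted conductor, we will find $\gtrsim h^{-2}$ edges $(x,y)$ for which
$\gamma_x$ and $\gamma_y$ lie in different homotopy classes. The difficulty is that
such paths can have nearly the same integral for every smooth test field, because
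integrals do not record the order in which loops are traversed. We recover this
order by applying \eqref{eq:pot} repeatedly.

\subsection{Covering Graphs}

Fix a PL triangulation of $\mathcal X$, independent of $h$, in which every simplex
with all vertices on $\Gamma_1$ lies in $\Gamma_1$. Its barycentric coordinates
$\beta_v$ are Lipschitz continuous on $\overline\Omega_2$. Since all interior PL
balls are equivalent, we may assume that $\beta_{v_*}\geq9/10$ on
$S^3\setminus\Omega$ for some interior vertex $v_*$. Let $\mathcal Y_0$ be the edge
graph of this triangulation, and let $\mathcal B_0$ be its connected subgraph on
$\Gamma_1$.

We define graphs $\mathcal Y_k$ with subgraphs $\mathcal B_k$ recursively. Let
$\mathcal H_k$ be the real Hilbert space that has the edges of $\mathcal Y_k$
outside $\mathcal B_k$, each with a fixed orientation, as an orthonormal basis.
We write $[u,v]=-[v,u]$ for the basis vector of such an edge $(u,v)$, and set
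$[u,v]=0$ for all other pairs of vertices. Let $\mathcal Z_k\subset\mathcal H_k$
consist of the finite integer combinations of the basis vectors. The vertices of
$\mathcal Y_{k+1}$ are the pairs $(u,z)$, where $u$ is a vertex of $\mathcal Y_k$
and $z\in\mathcal Z_k$. For every neighbor $v$ of $u$, we join $(u,z)$ to
$(v,z+[u,v])$. Finally, $\mathcal B_{k+1}=\mathcal B_k\times\{0\}$.

The projection $\mathcal Y_{k+1}\to\mathcal Y_k$ is a covering, and
$\mathcal B_{k+1}$ is a connected component of the preimage of $\mathcal B_k$. A
walk is {\em reduced} if it never returns immediately along the edge just used.
Projections of reduced walks are reduced.

\begin{lemma}\label{lem:girth}
Let $k=m^2$ with $m\geq1$. Every reduced walk in $\mathcal Y_k$ with both ends in
$\mathcal B_k$ and fewer than $2^m$ edges is contained in $\mathcal B_k$.
\end{lemma}

\begin{proof}
An {\em excursion} in $\mathcal Y_j$ is a nonempty reduced walk that has both ends,
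but no edge and no inner vertex, in $\mathcal B_j$. Let $\ell_j$ be the smallest
length of an excursion. We claim that
\begin{equation}\label{eq:girth}
\ell_{j+m}\geq\min\{2\ell_j,\,2^m\}.
\end{equation}
Since $\ell_0\geq1$, this gives $\ell_{m^2}\geq2^m$, which implies the lemma.

Take an excursion in $\mathcal Y_{j+m}$. The first and last edges of its projection
to $\mathcal Y_j$ are not in $\mathcal B_j$. If this projection has an inner vertex
in $\mathcal B_j$, then it contains an excursion on each side of that vertex, and
its length is at least $2\ell_j$.

Otherwise, the projections to $\mathcal Y_i$ are excursions for all
$j\leq i\leq j+m$. Let $W_i$ be the graph formed by the edges of the projection to
$\mathcal Y_i$ after $\mathcal B_i$ has been contracted to a point. It contains a
cycle, since a nonempty closed reduced walk cannot lie in a forest. Let $q_i\geq1$
be the smallest length of a cycle in $W_i$.

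A cycle in $W_{i+1}$ is a reduced walk in $\mathcal Y_{i+1}$ that is closed or has
both ends in $\mathcal B_{i+1}$. In either case, its ends have the same
$\mathcal Z_i$-coordinate. Its projection is therefore a closed reduced walk in
$W_i$ that traverses each of its edges equally often in both directions. These
edges contain a cycle, so $q_{i+1}\geq2q_i$. Thus, the excursion has at least
$q_{j+m}\geq2^m$ edges, and \eqref{eq:girth} follows.
\end{proof}

\subsection{Iterated Gauge Potentials}

Let $h\leq\varepsilon\leq1/10$, and choose a number $s_v\in[0,1/20]$ for each vertex
$v$ of $\mathcal Y_0$. Define a partition of unity $\theta=(\theta_v)$ by
normalizing the functions
\[
\bigl(\beta_v+s_v-\max_u(\beta_u+s_u)+\varepsilon\bigr)_+
\]
to have sum one. Its Lipschitz constant is $O(1/\varepsilon)$, and $\theta_v(x)>0$
implies $\beta_v(x)>1/10$. In particular, $\supp\theta(x)\subset\mathcal B_0$ for
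$x\in\Gamma_1$. On $\Gamma_0$, we have $\theta_{v_*}=1$. For a mesh edge $e=(x,y)$,
set
\[
\omega_{uv}(e)=\theta_u(x)\theta_v(y)-\theta_v(x)\theta_u(y).
\]

For every node $x\in\overline\Omega_2$, we now define vectors $U_k(x)$ indexed by
the vertices of $\mathcal Y_k$. We denote such vertices by $\tilde u,\tilde v$ and
their projections to $\mathcal Y_0$ by $u,v$. We start with $U_0=\theta$. Given
$U_k$, consider the $\mathcal H_k$-valued test field
\begin{equation}\label{eq:ak}
a_k(e)=\sum_{\tilde u,\tilde v}
\frac{U_k(x)_{\tilde u}+U_k(y)_{\tilde u}}2\;\omega_{uv}(e)\,[\tilde u,\tilde v],
\qquad e=(x,y).
\end{equation}
Let $\varphi_k$ be its gauge potential, and put
\begin{equation}\label{eq:Uk}
\begin{aligned}
\zeta_{\tilde u}(x)&=\varphi_k(x)-\sum_{\tilde v}U_k(x)_{\tilde v}\,
[\tilde u,\tilde v],\\
U_{k+1}(x)_{(\tilde u,z)}&=U_k(x)_{\tilde u}\,
\bigl(1-2|\zeta_{\tilde u}(x)-z|\bigr)_+.
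\end{aligned}
\end{equation}
For each $\tilde u$, at most one $z$ gives a nonzero entry. Hence, $U_k(x)$ has at
most four nonzero entries and $|U_k(x)|\leq1$.

By induction, $U_k(x)$ is the copy of $\theta(x)$ in $\mathcal B_k$ whenever
$x\in\Gamma_1$. For an edge on $\Gamma_1$, every term of \eqref{eq:ak} with a
nonzero coefficient therefore has $\tilde u\in\mathcal B_k$ and $v\in\mathcal B_0$,
so that $[\tilde u,\tilde v]=0$. For an edge on $\Gamma_0$, all $\omega_{uv}$
vanish. Thus, $a_k$ is zero on $\partial\Omega_2$, and \eqref{eq:pot} applies to it.

\begin{lemma}\label{lem:energy}
Let $D_k^2=h\sum_e|(GU_k)_e|^2$, where the sum runs over all mesh edges in
$\overline\Omega_2$. Then
\[
D_k\leq\bigl(c_3\sqrt P/\varepsilon\bigr)^{k+1}
\]
with $c_3$ independent of $k$, $\varepsilon$ and the numbers $s_v$.
\end{lemma}

\begin{proof}
We have $|\omega_{uv}(e)|\lesssim h/\varepsilon$. The sum of $\omega_{uv}$ around a
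face is a $2\times2$ determinant of differences of $\theta$, so it is
$O(h^2/\varepsilon^2)$. For fixed $u,v$, the map
$U\mapsto\sum U_{\tilde u}[\tilde u,\tilde v]$, summed over the lifts of $u$ and
$v$, has norm at most one. The number of pairs $u,v$ is fixed. It follows that
\[
|a_k(e)|\lesssim\frac h\varepsilon,\qquad
|(C_2a_k)_f|\lesssim\frac{h^2}{\varepsilon^2}
+\frac h\varepsilon\max_{e\subset f}|(GU_k)_e|.
\]
There are $O(h^{-3})$ edges and faces, so \eqref{eq:pot} gives
\[
h^{1/2}|G\varphi_k|\lesssim\sqrt P\,\varepsilon^{-1}(\varepsilon^{-1}+D_k).
\]
The map $\zeta\mapsto((1-2|\zeta-z|)_+)_{z\in\mathcal Z_k}$ is bounded by one and
has Lipschitz constant at most three. Hence, \eqref{eq:Uk} implies
\[
|(GU_{k+1})_e|\leq4|(GU_k)_e|+3|(G\varphi_k)_e|.
\]
We conclude that $D_{k+1}\lesssim\sqrt P\,\varepsilon^{-1}(\varepsilon^{-1}+D_k)$.
Since $D_0\lesssim1/\varepsilon$, the assertion follows by induction.
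\end{proof}

Next, we show that $U_k(x)$ records a lift of the tree path. Let
$x_0,\ldots,x_n=x$ be the nodes of $\gamma_x$. We count $\Gamma_0$ as one node,
which is harmless because $\theta$, $\varphi_k$ and $U_k$ are constant there.
Choose arbitrary {\em labels} $v_i\in\supp\theta(x_i)$. For small $h$, the mesh edge
$(x_i,x_{i+1})$ lies in the open stars of both $v_i$ and $v_{i+1}$. Thus,
consecutive labels are equal or adjacent, and the walk $v_0,\ldots,v_n$ is a
simplicial approximation of $\gamma_x$. Let $\tilde v_0,\ldots,\tilde v_n$ be its
lift to $\mathcal Y_k$ that starts in $\mathcal B_k$.

\begin{lemma}\label{lem:lift}
Suppose that $\supp\theta(x_i)\cup\supp\theta(x_{i+1})$ has at most two elements
for every $i<n$. Then, for all $k$ and $i$, the vector $U_k(x_i)$ is obtained by
placing each nonzero weight $\theta_v(x_i)$ at the lift of $v$ that is equal or
adjacent to $\tilde v_i$.
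\end{lemma}

\begin{proof}
The assertion is clear for $k=0$, and also for $i=0$. Assume that it holds for
$k$. For each $i<n$, the vectors $U_k(x_i)$ and $U_k(x_{i+1})$ are then supported
on a common edge $\{\tilde u,\tilde v\}$ of $\mathcal Y_k$. Since their entries sum
to one, \eqref{eq:ak} reduces to
\[
a_k(x_i,x_{i+1})=\bigl(\theta_v(x_{i+1})-\theta_v(x_i)\bigr)[\tilde u,\tilde v].
\]
This implies
\[
\varphi_k(x_i)=z_i+\sum_{\tilde v}U_k(x_i)_{\tilde v}\,[\tilde v_i,\tilde v],
\qquad z_i=\sum_{j<i}[\tilde v_j,\tilde v_{j+1}],
\]
because both sides vanish for $i=0$ and have the same increments. For
$\tilde u\in\supp U_k(x_i)$, we obtain
$\zeta_{\tilde u}(x_i)=z_i+[\tilde v_i,\tilde u]$. So \eqref{eq:Uk} moves the weight
at $\tilde u$, unchanged, to $(\tilde u,z_i+[\tilde v_i,\tilde u])$. This vertex is
equal or adjacent to $(\tilde v_i,z_i)$, which is the $i$-th vertex of the lifted
walk in $\mathcal Y_{k+1}$.
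\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{th:knot}
If the conductor is knotted, then every spanning tree $T$ of $\mathcal G$ satisfies
\[
P(T)\geq\exp\bigl(c\log^{1/3}(1/h)\bigr).
\]
Moreover, for every $L_0>0$ there are $\alpha,h_0>0$ such that
$P(T)\geq h^{-\alpha}$ for all $h\leq h_0$ and all trees of depth at most $L_0/h$.
\end{theorem}

\begin{proof}
Call a mesh edge $e=(x,y)$ essential if the path $\gamma_x\,e\,\gamma_y^{-1}$ is
essential. A mesh path with both ends on $\Gamma_1$ is homotopic to the
concatenation of these paths over its edges. Therefore, an essential mesh path
contains an essential edge. By Lemma~\ref{lem:top} and general position, there is
an essential arc as in (F2) that avoids the ball $S^3\setminus\Omega$. The mesh
paths provided by (F2) are essential as well. We obtain a set $\mathcal E$ of
$\gtrsim h^{-2}$ essential edges whose distance from $\Gamma_0$ is bounded below by
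a positive constant.

Let $x$ be an endpoint of an edge in $\mathcal E$, and split $\gamma_x$ as in
Lemma~\ref{lem:length}, with a small constant $\delta$ to be chosen. Let $L\geq2$
be such that all these heads have at most $L/h$ edges. In general, we can take
$L=c_\delta P\log(1/h)$. Under the assumption on the depth, we can take
$L=\max\{L_0,2\}$. For $h\leq\varepsilon\leq\delta$, cut the head into
$O(L/\varepsilon)$ consecutive pieces of diameter at most $\varepsilon$, with a cut
at $\Gamma_0$ if the head passes through it. The tail is one further piece. We call
$x$ {\em good} if, on each piece, at most two of the functions $\theta_v$ are not
identically zero.

Choose the numbers $s_v$ independently and uniformly in $[0,1/20]$. Consider a set
of diameter at most $\rho$, where $\rho\geq\varepsilon$, and fix a point $\xi$ in
it. If three of the functions $\theta_v$ are nonzero somewhere on this set, then
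three of the numbers $\beta_v(\xi)+s_v$ are within $O(\rho)$ of each other. This
event has probability $O(\rho^2)$. Hence, $x$ fails to be good with probability
$O(\delta^2+L\varepsilon)$. We first fix $\delta$ and then put $\varepsilon=c_4/L$
with a small constant $c_4$, so that this probability is at most $1/4$. We may
assume $h\leq\varepsilon$. Indeed, this holds for small $h$ if $L$ is constant, and
in the general case $h>\varepsilon$ would give
$P\gtrsim h^{-1}/\log(1/h)$, which is more than we claim. The set $\mathcal E$ does
not depend on the $s_v$. So we can fix these numbers such that at least half of the
edges in $\mathcal E$ have two good endpoints.

For a good node, the labels on each piece take at most two values. After removal of
repetitions and backtracking, its label walk therefore has at most
$c_5L^2$ edges. Let $m$ be the smallest positive integer with $2^m>2c_5L^2$, and put
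$k=m^2$. Then $k\lesssim\log^2L$.

Let $e=(x,y)\in\mathcal E$ have good endpoints. We claim that $U_k(x)$ and $U_k(y)$
have disjoint supports. Suppose that $\tilde v$ belongs to both, and choose its
projection $v$ as the last label of both $\gamma_x$ and $\gamma_y$. By
Lemma~\ref{lem:lift}, both lifted walks end at $\tilde v$. The first walk, followed
by the reverse of the second, has its ends in $\mathcal B_k$ and reduces to a walk
with fewer than $2^m$ edges. By Lemma~\ref{lem:girth}, the reduced walk lies in
$\mathcal B_k$, so its projection lies in $\Gamma_1$. The projection of the
unreduced walk is a simplicial approximation of $\gamma_x\,e\,\gamma_y^{-1}$, and
thus homotopic to this path through paths with ends on $\Gamma_1$. This contradicts
the fact that $e$ is essential and proves the claim.

Each of the vectors $U_k(x)$ and $U_k(y)$ has at most two nonzero entries, which sum
to one. Hence, $|(GU_k)_e|\geq1$ on $\gtrsim h^{-2}$ edges, and
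Lemma~\ref{lem:energy} yields
\[
h^{-1}\lesssim D_k^2\leq\bigl(c_3c_4^{-1}\sqrt P\,L\bigr)^{2k+2}.
\]
Taking logarithms, we arrive at
\[
\log(1/h)\lesssim\log^2L\;\log(PL).
\]
For constant $L$, this gives $P\geq h^{-\alpha}$. For $L=c_\delta P\log(1/h)$, it
gives $\log P+\log\log(1/h)\gtrsim\log^{1/3}(1/h)$. The second term on the left is
negligible for small $h$, and the first assertion follows.
\end{proof}

\section{Computational Aspects}

By \eqref{eq:P}, Theorems~\ref{th:log}, \ref{th:unknot} and \ref{th:knot} combine to
the following characterization.

\begin{corollary}
Under the assumptions on the geometry and the meshes made in Section~2, the
following statements are equivalent as $h\to0$:
\begin{enumerate}
\item the conductor is unknotted;
\item $\min_T\cond(K_T)\asymp h^{-2}\log(1/h)$;
\item $\min_T\cond(K_T)\lesssim h^{-2}\log^p(1/h)$ for some $p>0$.
\end{enumerate}
\end{corollary}

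These results concern the non-conducting block, which appears in the linear systems
of \cite[Algorithm~2]{KS19}. They do not extend to the shifted matrices of the
Lyapunov solver used there. Up to sign, those are restrictions of $sE+K$ with $s>0$.
Here $K$ is the full curl-curl matrix and $E=M+XR^{-1}X^T$, where $M$ is the
conductivity matrix and the transposed coupling matrix $X^T$ vanishes on discrete
gradients.

For fixed $s$, every tree gives these restrictions a condition number
$\gtrsim h^{-4}$. To see this, let $x_0$ be the first node of the tree path from
$\Gamma_1$ to $\Gamma_0$. Let $\varphi$ be zero at $x_0$ and on $\Gamma_0$, one at
all other nodes of $\overline\Omega_1$, and constant along tree edges. Its discrete
gradient $a$ on the whole mesh vanishes on $T$ and satisfies
$a^T(sE+K)a=s\,a^TMa\lesssim h$. By (F2), we have $|a|^2\gtrsim h^{-2}$. So the
smallest eigenvalue is $O(h^3)$, whereas the largest is $\gtrsim h^{-1}$.

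Our estimates are asymptotic, and we have not evaluated their constants
numerically. For knotted conductors, we have no matching upper bound. In
particular, we do not know whether the algebraic bound in Theorem~\ref{th:knot}
holds without the restriction on the depth.

\end{document}
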